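# Studded Halfspaces: Making Strategic Agents Reveal How Far They Moved

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic agents who face a linear classifier gather on its boundary, and their reports no longer show how far they moved. We ask whether a classifier that makes essentially the same decisions can recover this distance, and we determine exactly how much can be recovered. After an arbitrarily small change to a halfspace in $\mathbb R^d$, an agent who must move a distance $t$ reveals the number $t\,U^{-1/(d-1)}$, where $U$ is uniform on $[0,1]$. One report therefore determines $t$ up to relative error $O(1/d)$. No perturbation with a vanishing effect on decisions is more informative, for any population density and any finite decision problem.

We then study active learning of halfspaces on the unit ball when only *accepted* agents can be labeled. If agents can move a distance $\gamma\ge1/d$, the optimal number of labels plus mistakes needed to reach error $\varepsilon$ is
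$$\tilde\Theta\Big(d+\min\big\{\gamma\sqrt d/\varepsilon,\ (d/\varepsilon)^{2/3}\big\}\Big).$$
The algorithm is efficient, and the lower bound allows arbitrary closed acceptance regions. Learners that publish only halfspaces need $\tilde\Theta(d+d\min\{\gamma\sqrt d/\varepsilon,\varepsilon^{-2/3}\})$, which can be quadratically larger, even though the target is a halfspace.

## 1 Introduction

In strategic classification, individuals change their features at a cost in order to be accepted [HMPW16]. With Euclidean costs, raising the threshold of a linear classifier restores the intended decisions [ABBN21], but it does not restore the data. Every agent who manipulates stops exactly at the threshold, so a marginal applicant and a strong one can submit identical reports.

This is a particular problem for active learning, which saves labels by querying the marginal cases. Balcan and Beyhaghi [BB25] avoid it by querying only rejected agents, who never manipulate. They learn a homogeneous halfspace on the unit ball with $\tilde O(d\ln\frac1\varepsilon)$ labels and mistakes. They also observe that manipulation can be inverted for data on the unit sphere. Inside the ball it cannot, because the length of the move is unknown.

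That observation concerns a flat classifier. In this work we ask: **how much of the lost information can be recovered by changing the shape of the classifier, and what is it worth to a learner?** The second part matters in lending and hiring, where outcomes are observed only for accepted applicants. There the learner cannot rely on the rejected agents.

**Our Results and Techniques.** We place a fine, randomly shifted grid of tiny balls, called *studs*, just in front of the halfspace, and accept these as well. An agent moves to the nearest stud, and the point where it lands shows its direction of approach. A distant agent must approach almost perpendicularly, while a nearby agent typically approaches at a larger angle. The $d-1$ slopes of the approach are independent and uniform on an interval of length proportional to $1/t$, so the largest of them estimates $t$.

Our main results are as follows. Theorems 1 and 3 give formal statements.

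1. **Optimal Recovery of True Features.** Studs reveal the length of a manipulation up to relative error $O(1/d)$, with no assumption on the population. Their signal is the most informative one available from any rule that asymptotically preserves the decisions.

2. **Optimal Learning from Accepted Agents.** We determine the optimal number of labels plus mistakes up to logarithmic factors, both for arbitrary rules and for halfspace rules. Studs keep the $\tilde O(d)$ mistake bound of [BB25] using $\tilde O(d+\gamma\sqrt d/\varepsilon)$ labels, and tolerate $\tilde\Omega(\varepsilon)$ label noise. A second rule, flared near the edge of the ball, keeps their $\tilde O(d)$ label bound while making $\tilde O(d+(d/\varepsilon)^{2/3})$ mistakes.

The lower bounds start from the fact that everyone on the segment between an agent and its report submits that same report. Sliding agents along these segments, we show that any rule that makes labels informative must also accept many negative agents.

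### 1.1 Related Literature

Observing labels only upon acceptance is the apple tasting model [HLL00], studied with strategic agents by Harris, Podimata and Wu [HPW23]. The closest learning result is by Zhao, Mao and Liang [ZML25], who obtain $\tilde O(\sqrt T)$ regret for strategic halfspace learning with this feedback. They allow Massart noise and measure regret rather than label cost, so the guarantees are not directly comparable. Our algorithm uses the localization scheme of margin-based active learning [DKM05, BBZ07, ABL17, YZ17] with an averaging update as in [Ser99].

Shao, Blum and Montasser [SBM23] study how learning depends on whether original features are observed. A known way to observe them is to accept everyone occasionally [ABY23, HMS26], which causes many mistakes. Frankel and Kartik [FK22] improve the information in manipulable data by committing to underuse it. Both approaches distort decisions, whereas the distortion caused by studs can be arbitrarily small.

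Trachtenberg and Rosenfeld [TR25] study best responses to nonlinear classifiers. They note that a convex corner attracts agents from many directions, and that many classifiers induce the same decisions. We compare the *information* produced by such classifiers, in the sense of Blackwell [Bla53]. Our sliding lemma is a form of a classical inequality for parallel sets [Kne51, HLW04], and we include a proof.

**Organization of the Paper.** Section 2 gives the model. Section 3 treats recovery of true features, and Section 4 treats learning. Section 5 discusses the assumptions. The appendices contain the bounds for halfspace rules and the initialization.

## 2 Model and Preliminaries

**Strategic Manipulation and Utility Model.** A *rule* is a nonempty closed set $A\subseteq\mathbb R^d$, where $d\ge3$. Acceptance is worth $1$ and movement costs $c$ per unit of Euclidean distance. Put $\gamma=1/c$.

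For an agent with true features $z$, let $\Delta(z)$ be its distance to $A$ and let $\pi(z)$ be a nearest point of $A$. If $\Delta(z)\le\gamma$, the agent reports $x=\pi(z)$ and is accepted. Otherwise it reports $z$ and is rejected. As in [BB25], reports may leave the unit ball. A rule may be drawn at random, but the agent sees it before moving.

The nearest point is unique for almost every $z$, and we ignore the exceptions. For $z\notin A$, let $n(z)=(\pi(z)-z)/\Delta(z)$ be the direction of movement. Adding the inequalities that define two nearest points gives
$$(\pi(z)-\pi(z'))\cdot(z-z')\ge0.\tag{1}$$

**Instance Space and Distributional Assumptions.** Let $B$ be the unit ball, $\mu$ Lebesgue measure scaled so that $\mu(B)=1$, and $D$ the uniform distribution on $B$. Given a unit vector $w$, write $z=(s,y)$, with *height* $s=w\cdot z$ and $y\in w^\perp$. Write other vectors as $x=(x_\parallel,x_\perp)$. Put $\omega=y/|y|$, and call $\rho=1-|y|$ the *depth* of $z$.

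The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\ln(d/\varepsilon)$. We use four standard facts.

- **(F1)** For an interval $I$, the cylinder $\{s\in I,\ |y|\le1\}$ has measure at most $\sqrt d\,|I|$. A subset that meets each ray $\{(s,\xi\omega):\xi\ge0\}$ in length at most $\ell$ has measure at most $d\ell\cdot\sqrt d\,|I|$.
- **(F2)** If $0<\lambda\le1$ and $I\subseteq[0,\frac12\sqrt{\lambda/d}]$, then $\{s\in I,\ \frac\lambda{4d}\le\rho\le\frac\lambda{2d}\}$ lies in $B$ and has measure $\gtrsim\lambda\sqrt d\,|I|$.
- **(F3)** Under $D$, the direction $\omega$ is uniform and independent of $(s,\rho)$, and $\mathbb E|y|^{-1}\le3$. For unit $v\perp w$, we have $\mathbb E(v\cdot\omega)_+\ge1/\sqrt{2\pi d}$ and $\mathbb P(|v\cdot\omega|>\xi)\le2e^{-d\xi^2/4}$.
- **(F4)** Homogeneous halfspaces at angle $\varphi$ disagree with probability $\varphi/\pi$ under $D$.

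**Learning Objective.** In each round, the learner publishes a rule and sees the report of a fresh agent $z\sim D$. If the agent is accepted, the learner may query its label $Y=\operatorname{sign}(u\cdot z)$, where $u$ is an unknown unit vector. A *mistake* is a decision that differs from $\operatorname{sign}(u\cdot z)$.

The learner knows $\gamma$. With probability at least $0.9$, it must output a homogeneous halfspace of error at most $\varepsilon$, where $\varepsilon$ is below a small absolute constant. Its *cost* is the expected number of queries plus mistakes, for the worst $u$.

## 3 Recovering True Features

Fix $w$. The flat rule $\{x_\parallel\ge\gamma\}$ accepts exactly the agents with $s\ge0$. An agent in
$$S=\{z:|z|<1,\ 0<s<\gamma\}$$
moves a distance $t=\gamma-s$ and reports $(\gamma,y)$, which does not depend on $t$.

Call a rule *$\eta$-faithful* if it accepts every $z\in B$ with $s\ge\eta$ and rejects every $z\in B$ with $s<-\eta$. Define the *ideal signal* of $z\in S$ to be
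$$\big(y,\ \min\{\gamma,\ tU^{-1/(d-1)}\}\big),\qquad U\text{ uniform on }[0,1].$$

**Theorem 1.**

1. *For every $0<\eta\le\gamma$ there is a random $\eta$-faithful rule with the following property. For each fixed agent with $\eta\le s<\gamma$, the report satisfies $|x_\perp-y|\le\eta$ and determines a number $\tau$ distributed as $tU^{-1/(d-1)}$.*
2. *Fix any population with a density on $S$, and finitely many actions with bounded measurable losses $\ell_i(z)$. Let $R(\eta)$ be the infimum of the expected loss over all random $\eta$-faithful rules and all ways of choosing an action from the rule and the report. As $\eta\to0$, $R(\eta)$ tends to the optimal loss given the ideal signal. The rules of item 1 attain this limit.*
3. *For every rule, faithful or not, every estimate $\hat z$ computed from the report, every $\alpha>0$ and every $0<t_0\le1$,*
$$\mathbb P_{z\sim D}\big(t_0\le\Delta(z)\le\gamma,\ |\hat z-z|\le\alpha\big)\le24\,d\alpha/t_0.$$

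In item 1, $\ln(\tau/t)$ is exponential with mean $1/(d-1)$. Item 3 shows that the order $1/d$ cannot be improved even by giving up accurate decisions.

### 3.1 The Studded Halfspace

**Prediction Rule.** Let $a=\eta/(2\sqrt d)$. Let $\mathcal L$ be a uniformly shifted copy of the grid $2a\mathbb Z^{d-1}$ in $w^\perp$. The rule is
$$A=\{x_\parallel\ge\gamma+\eta\}\ \cup\ \bigcup_{v\in\mathcal L}\{x:|x-(\gamma,v)|\le a/2\}.$$

**Decoding Rule.** Given an accepted report with $x_\parallel<\gamma$, round $x_\perp$ to the nearest $v\in\mathcal L$ and set
$$\tau=\frac{a\,(\gamma-x_\parallel)}{\|x_\perp-v\|_\infty}.$$
In these coordinates, both the best response and the decoding take $O(d)$ arithmetic operations.

### 3.2 Proof of the Recovery Theorem

We first show that moving agents toward their reports loses little volume.

**Lemma 2 (Sliding).** *Let $E$ be a Borel set of points outside $A$ with unique nearest points. Let $l\ge0$ be continuous on an open set of directions containing $n(E)$, with $l(n(z))<\Delta(z)$ on $E$. Then $\Psi(z)=z+l(n(z))\,n(z)$ is injective on $E$, preserves $\pi$ and $n$, and satisfies*
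$$\mu(\Psi(E))\ge\int_E(1-l/\Delta)^{d-1}\,d\mu.$$

*Proof.* Every point of the segment from $z$ to $\pi(z)$ has $\pi(z)$ as its unique nearest point. So $\Psi$ preserves $\pi$ and $n$, and $\Psi(z)$ determines $z$. If $A$ is finite, polar coordinates around each of its points give equality.

In general, inner regularity lets us assume that $E$ is compact. Uniqueness of nearest points makes $\pi$ continuous on $E$. Choose increasing finite sets $A_k\subseteq\pi(E)$ with dense union. By compactness and uniqueness, nearest points in $A_k$ converge to $\pi$ uniformly on $E$. For large $k$ the corresponding maps $\Psi_k$ are therefore defined almost everywhere on $E$, and they converge uniformly to $\Psi$. Their images lie in shrinking neighborhoods of the compact set $\Psi(E)$, so the inequality passes to the limit. ∎

*Proof of Theorem 1, item 1.* Suppose $s<\gamma$, and let $v$ be the grid point nearest to $y$. Then $|y-v|\le\eta/2$. The stud at $v$ is the nearest stud, at distance between $t-\eta/4$ and $t+\eta/2$. The halfspace is at distance $t+\eta$, so it is farther away. An agent with $s\ge\gamma$ moves at most $\eta$ and reports $x_\parallel\ge\gamma$. Hence the rule is $\eta$-faithful, and every report satisfies $|x_\perp-y|\le\eta$.

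For an accepted agent with $s<\gamma$, the vector $x-(\gamma,v)$ is a positive multiple of $(-t,\,y-v)$. Thus $\tau=at/\|y-v\|_\infty$. The random shift makes $y-v$ uniform in $[-a,a]^{d-1}$. For $s\ge\eta$ the agent is always accepted, and so
$$\mathbb P(\tau\ge\tau_0)=(t/\tau_0)^{d-1}\qquad(\tau_0\ge t).\tag{2}$$

*Item 2.* A randomized decision procedure for the ideal signal can be approximated in expected loss by a continuous one. Applying the latter to $(x_\perp,\min\{\gamma,\tau\})$ proves attainment.

For the converse, take any $\eta_k$-faithful rules with $\eta_k\to0$. We first claim that $\pi_k(z)\to(\gamma,y)$ for each $z\in S$. Put $z_0=(0,y)$. A limit point of the reports of $(\eta_k,y)$ is within $\gamma$ of $z_0$, and at distance at least $\gamma$ from the half-ball $B\cap\{s\le0\}$. Since $z_0$ is interior to the flat face of that half-ball, this point is $(\gamma,y)$. Consequently, any limit point $x$ of $\pi_k(z)$ satisfies $|x-z|\le t$. It also satisfies $|x-z_0|\ge\gamma=t+s$, which forces $x=(\gamma,y)$. The sequence of rules was arbitrary, so the convergence at $z$ is uniform over faithful rules.

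Let $\phi_i^k(z)$ be the probability that action $i$ is taken on agent $z$. Pass to a subsequence along which the loss tends to its lower limit and $\phi_i^k\to\phi_i$ weak-$*$ in $L^\infty(S)$.

Fix $l>0$, a compact set $E\subseteq S\cap(S-lw)$, and a continuous $\psi\ge0$ with compact support in $S$. For large $k$, all of $E$ is accepted. Condition on the rule and on the decision maker's randomness. Sliding preserves the report, and hence the action, so Lemma 2 gives
$$\int\psi\,\mathbf 1[\text{action }i]\,d\mu\ \ge\ \int_E\mathbf 1[\text{action }i]\ \psi(z+l\,n_k(z))\,(1-l/\Delta_k)_+^{d-1}\,d\mu.$$
Now average over the randomness and let $k\to\infty$. Since $n_k\to w$ and $\Delta_k\to t$, we obtain
$$\phi_i(z+lw)\ge(1-l/t)^{d-1}\phi_i(z)\qquad\text{for almost every }z\in S\cap(S-lw).$$

In the coordinates $(y,t)$, this says that $G_i=\phi_i/t^{d-1}$, extended by zero to $t>\gamma$, is nonincreasing in $t$. So the distributional derivatives $\sigma_i=-\partial_tG_i$ are nonnegative measures. Since $\sum_i\phi_i=1$, their sum is $dy\otimes\sigma$, where $\sigma$ is the measure on $(0,\gamma]$ with $\sigma([t,\gamma])=t^{1-d}$.

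Let $g_i$ be the density of $\sigma_i$ with respect to this sum. Then $g_i\ge0$, $\sum_ig_i=1$, and almost everywhere
$$\phi_i(y,t)=t^{d-1}\int_{[t,\gamma]}g_i(y,\tau)\,d\sigma(\tau).$$
By (2), the measure $t^{d-1}\sigma$ on $[t,\gamma]$ is the law of the second coordinate of the ideal signal. An observer of that signal who takes action $i$ with probability $g_i$ therefore achieves the limiting loss.

*Item 3.* Condition on all randomness except $z$, and let $E$ be the event in question. Slide $E$ by $3j\alpha$ for each integer $0\le j\le t_0/(6d\alpha)$. The images are disjoint, because two points of $E$ with the same report are at most $2\alpha$ apart. Each image has measure at least $\mu(E)/2$. All of them lie in $(1+\frac1{2d})B$, whose measure is less than $2$. There are at least $t_0/(6d\alpha)$ images, which gives the bound. ∎

## 4 Active Learning from Accepted Agents

Our main learning result is the following.

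**Theorem 3.** *Let $\gamma\ge1/d$. The optimal cost of learning from accepted agents is*
$$\tilde\Theta\Big(d+\min\big\{\gamma\sqrt d/\varepsilon,\ (d/\varepsilon)^{2/3}\big\}\Big).$$
*If every published rule must be a halfspace, with any normal and threshold, it is*
$$\tilde\Theta\Big(d+d\cdot\min\big\{\gamma\sqrt d/\varepsilon,\ \varepsilon^{-2/3}\big\}\Big).$$
*Both upper bounds are attained in polynomial time.*

Whenever $\varepsilon\ge\gamma/\sqrt d$, the cost is $\tilde\Theta(d)$, matching what [BB25] achieve with labels of rejected agents. At $\varepsilon=\gamma/\sqrt d$, halfspace rules instead cost $\tilde\Theta(d^{4/3})$ if $\gamma=1$, and $\tilde\Theta(d^2)$ if $\gamma=1/d$.

### 4.1 The Algorithm

The algorithm maintains a unit vector $w$ and a bound $\theta\le1$ on its angle to $u$. Put $r=\theta/\sqrt d$. Each epoch runs a *probe*, which consists of a rule, a query region and a parameter $\lambda\in[\theta^2,1]$. Two probes are defined here, and two flat ones in Appendix A. Below, $\kappa$ and $C$ are sufficiently small and large absolute constants.

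**Prediction Rule.** The *studded probe* has $\lambda=1$. It publishes the rule of Section 3.1 with $\eta=\min\{\gamma,\kappa r\}$ and a fresh shift in each round.

The *flared probe* has $\lambda=\min\{1,(\theta\sqrt d)^{2/3}\}$. With $\rho_0=\lambda/d$ and $k=r/\rho_0$, it publishes
$$A=\{s\ge\gamma\}\cup\{F\ge\gamma\},\qquad F(z)=\frac{ks+\rho_0-\rho}{\sqrt{1+k^2}}.$$
When $k$ is small, marginal agents near the edge of the ball move almost sideways, so their reports retain their heights.

**Label Query Region.** The studded probe estimates the height by $\hat s=\gamma-\tau$ if $x_\parallel<\gamma$, and by $\hat s=x_\parallel$ otherwise. It queries an accepted agent if $\hat s\le2r$. The flared probe queries if $F(x)\ge\gamma$ and $0\le x_\parallel+k\rho(x)\le r$.

**Update Rule.** A round contributes $g=x_\perp/|x_\perp|$ if a query returns $-1$, and $g=0$ otherwise. The hypothesis turns away from the average contribution.

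> **Algorithm 1.** Input: $\varepsilon$, a confidence parameter $\delta$, and a type of probe.
>
> 1. Set $H=\ln(\ln(1/\varepsilon)/\delta)$ and $\theta=1$. Obtain $w$ as in Appendix B.
> 2. While $\theta>\pi\varepsilon$:
>    - Run the probe for $N=\lceil CdH/(\lambda\theta)\rceil$ rounds, and let $\bar g$ be the average of $g$.
>    - Set $\hat v=\bar g/|\bar g|$, or any unit vector in $w^\perp$ if $\bar g=0$.
>    - Set $w\leftarrow w\cos(\theta/10)-\hat v\sin(\theta/10)$ and $\theta\leftarrow0.95\,\theta$.
> 3. Return $w$.

**Theorem 4.** *For every $\gamma>0$, with probability at least $1-\delta$, Algorithm 1 returns a halfspace of error at most $\varepsilon$. Its numbers of queries and mistakes are at most $O(H)$ times the following.*

| Probe | Queries | Mistakes |
|---|---|---|
| Studded | $d\ln\frac1\varepsilon+\gamma\sqrt d/\varepsilon$ | $d\ln\frac1\varepsilon$ |
| Flared | $d\ln\frac1\varepsilon$ | $d\ln\frac1\varepsilon+(d/\varepsilon)^{2/3}$ |
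| Flat | $d\ln\frac1\varepsilon+\gamma d^{3/2}/\varepsilon$ | $d\ln\frac1\varepsilon$ |
| Flat, edge queries | $d\,\varepsilon^{-2/3}$ | $d\,\varepsilon^{-2/3}$ |

*The studded guarantee also holds for any joint law of $(z,Y)$ with marginal $D$ and $\mathbb P(Y\ne\operatorname{sign}(u\cdot z))\le\nu:=\kappa\varepsilon/\sqrt{\ln(1/\varepsilon)}$.*

### 4.2 Proof of the Upper Bounds

Define the *core* to be $\{r/16\le s\le r/8,\ \frac\lambda{4d}\le\rho\le\frac\lambda{2d}\}$. By (F2), it has probability $\gtrsim\lambda\theta$.

**Lemma 5.** *Suppose the angle between $w$ and $u$ is at most $\theta$. The studded and flared probes have the following properties.*

- **(P1)** *The probability of querying $z$ depends only on $(s,\rho)$, and equals $1$ on the core.*
- **(P2)** *A round produces a query with answer $-1$ with probability $\lesssim\lambda\theta$.*
- **(P3)** *A round is a mistake with probability $\lesssim\theta$.*
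- **(P4)** *$\mathbb E\,\big|x_\perp/|x_\perp|-\omega\big|\le6\kappa\lambda\theta/\sqrt d$.*

*The query probability is $\lesssim\theta+\gamma/\sqrt d$ for the studded probe, and $\lesssim\lambda\theta$ for the flared probe.*

*Proof.* Consider the studded probe. Acceptance and $\hat s$ depend only on $s$ and the offset of $y$ from the grid, and this offset is independent of $z$. Core agents are accepted and have $\hat s\le s+\eta\le2r$. This proves (P1). Faithfulness, (F1) and (F4) give (P2) and (P3). The bound $\big|x_\perp/|x_\perp|-\omega\big|\le2\eta/|y|$ and (F3) give (P4).

Accepted agents with $s\le3r$ have probability at most $4\theta$. An agent with $s>3r$ can be queried only if $s<\gamma$. By (2), it is then queried with probability $((\gamma-s)/(\gamma-2r))^{d-1}$. This integrates over $s$ to at most $\gamma/d$, and (F1) gives the query bound.

Now consider the flared probe. The function $F$ is $1$-Lipschitz and grows at unit rate in the direction of $kw+\omega$. So the distance to $\{F\ge\gamma\}$ is $(\gamma-F)_+$, and the move to that set preserves both $\omega$ and $s+k\rho$. A move to $\{s\ge\gamma\}$ also preserves $\omega$, which proves (P4).

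An agent is accepted exactly when $\max\{s,F\}\ge0$. On the core, the inequality $\sqrt{1+k^2}-k\le1/(2k)$ gives
$$\sqrt{1+k^2}\,(F-s)\ge\rho_0-\rho-\frac s{2k}\ge\frac{\rho_0}2-\frac{\rho_0}{16}>0.$$
Core agents therefore report in $\{F\ge\gamma\}$. They also have $0\le s+k\rho\le r$. Together with rotational symmetry, this proves (P1).

A queried agent satisfies $0\le\rho\le\rho_0+ks$ and $0\le s+k\rho\le r$. If $k\le1$, these imply $\rho\le2\rho_0$ and $|s|\le2r$. If $k>1$, then $\lambda=1$, and they imply $|s|\le r$. In both cases (F1) bounds the query probability by $O(\lambda\theta)$, which also gives (P2).

Finally, an accepted agent with $s<0$ has $\rho\le\rho_0$ and $s\ge-\rho_0/k$. Such agents have probability at most $\lambda\sqrt d\,\rho_0/k=\lambda^3/(d\theta)\le\theta$. With (F4), this proves (P3). ∎

*Proof of Theorem 4.* Appendix A verifies (P1)–(P4) for the flat probes. Write $u=w\cos\varphi-v\sin\varphi$, where $v\perp w$ is a unit vector and $\varphi\le\theta$. We show that an epoch brings the angle below $0.95\,\theta$. If $\varphi\le\theta/2$, the new angle is at most $0.6\,\theta$. So assume $\varphi>\theta/2$.

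The label is negative exactly when $v\cdot\omega>\xi$, where $\xi=s/(|y|\tan\varphi)$. For every fixed $\xi$, the vector $\mathbb E[\omega\,\mathbf 1\{v\cdot\omega>\xi\}]$ is a nonnegative multiple of $v$. On the core, $0\le\xi\le1/(2\sqrt d)$, so this multiple is at least
$$\frac1{\sqrt{2\pi d}}-\frac\xi2\ge\frac1{7\sqrt d}.$$
By (P1), (F3) and (P4), there is $\alpha\gtrsim\lambda\theta/\sqrt d$ with $|\mathbb Eg-\alpha v|\le\alpha/32$.

For the studded probe, label noise changes $\mathbb E[\omega\,\mathbf 1\{\text{query returns }-1\}]$ by $O(\nu\sqrt{\ln(1/\nu)/d})$, by the tail bound in (F3). This is at most $\alpha/32$. Noise also preserves (P2).

We use the vector Bernstein inequality [Pin94]. For the average of $N$ i.i.d. vectors with $|g|\le1$ and $\mathbb E|g|^2\le V$, it states that
$$\mathbb P(|\bar g-\mathbb Eg|>\zeta)\le2\exp\big(-N\zeta^2/(2V+2\zeta)\big).\tag{3}$$
By (P2), $V\lesssim\lambda\theta$. Hence $|\bar g-\alpha v|\le\alpha/8$, and so $|\hat v-v|\le1/4$, except with probability $e^{-10H}$. Updating with $v$ itself would give an angle of at most $0.9\,\theta$. Using $\hat v$ moves the result by at most $\theta/40$ in norm, so the new angle is below $0.95\,\theta$.

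By a Chernoff bound, each count in an epoch is $O(H)$ plus a constant times its expectation, except with probability $e^{-10H}$. The expectation is $N$ times the per-round probability. Summing over the $O(\ln\frac1\varepsilon)$ epochs and taking a union bound gives the table. ∎

### 4.3 Proof of the Lower Bound

The hard targets will all be close to one fixed unit vector $w$, so that only labels in a thin slab are uncertain. We first bound the information that a single rule provides about them.

Let $r>0$ and $0<\lambda\le1/100$. Put
$$\beta=r\sqrt d,\qquad L=r/\lambda,\qquad\rho_0=\lambda/d,\qquad\Lambda=\ln(1/\lambda),\qquad S_h=\{|s-h|\le r\}.$$
Fix a rule $A$. For $X\subseteq A$, let $m(X)$ be the probability that an agent is accepted with a report in $X$. Let $m_h(X)$ be the probability that this happens and $z\in S_h$.

Let $p_-,p_0,p_+$ be the conditional probabilities of $s<-r$, $|s|\le r$ and $s>r$, given the report. With $0/0=0$, define
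$$J=\frac{p_0^2}{p_0+p_-}+\frac{p_0^2}{p_0+p_+},\qquad W=\beta+\mathbb P(\text{decision}\ne\operatorname{sign}s).$$
The function $J$ will bound the information in a label.

**Proposition 6.** *Suppose $\gamma\ge1/d$ and $100\,dL\le\min\{\gamma,\sqrt\lambda\}$. Then every rule and every query function $q:A\to[0,1]$ satisfy*
$$\int qJ\,dm\ \lesssim\ \lambda\Lambda^2\Big(W+\int q\,dm\Big).$$

We prove this through four lemmas, all under its hypotheses. The hypotheses imply
$$L^2\le10^{-4}\rho_0/d\le10^{-4}\gamma\rho_0.\tag{4}$$
In particular, the cylinder $Z=\{|s|\le4L,\ \rho\ge\rho_0/2\}$ lies in $B$.

Call an agent *inner* if $|s|\le2L$ and $\rho\ge\rho_0$. For $|h|\le L$, the non-inner agents of $B\cap S_h$ have measure at most $2\lambda\beta$. For an inner agent outside $A$, let $f$ be the largest $l\le L$ with $\rho(z+l\,n)\ge\rho_0/2$. Then $f\ge\min\{L,\rho/2\}$, and the segment from $z$ to $z+fn$ lies in $Z$.

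Call an accepted inner agent *wasteful* if $\Delta\le\gamma/2$ or $n_\parallel\le f/(8L)$, and *regular* otherwise. A rule with many wasteful agents accepts many agents below the slab $S_0$.

**Lemma 7.** *For $-L\le h_0\le0$, the wasteful agents of $S_{h_0}$ have measure $\lesssim\lambda\Lambda W$.*

*Proof.* Fix a height $s\in[-2L,r]$, and normalize horizontal area in the same way as $\mu$. It suffices to bound the area of wasteful agents at this height by $O(\Lambda W/L)$, since the slab has thickness $2r=2\lambda L$.

Call $y\in w^\perp$ *costly* if the vertical line through it contains a length of at least $L/2$ of accepted points of $B$ with height below $-r$. Costly points have area at most $2W/L$.

If $\Delta(z)\le\gamma/2$, then the segment from $z$ to $z-Lw$ is accepted and lies in $Z$. So $y$ is costly.

Divide the other wasteful agents into classes $l\le f<2l$, where $l\in\{L,L/2,\dots\}$ and $l\ge\min\{L,\rho_0/4\}$. There are $O(\Lambda)$ classes, because $L/\rho_0\le\lambda^{-1/2}$. In class $l$ we have $n_\parallel\le l/(4L)$. Set
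$$z'=z+(l/\gamma)(\pi(z)-z).$$
This point has depth at least $\rho_0/2$, height in $[-3L,\,r+L/4]$, and distance at most $\gamma-l$ from $\pi(z)$. For $0\le\xi\le L$,
$$|\pi(z)-(z'-\xi w)|^2\le(\gamma-l)^2+\gamma l/2+L^2\le\gamma^2.$$
The last step uses $L^2\le\gamma l/2$, which follows from (4) and $L\le\gamma/100$. So the horizontal part $y'$ of $z'$ is costly.

For two agents of this class at the same height, (1) gives
$$(y_1'-y_2')\cdot(y_1-y_2)\ge(1-l/\gamma)\,|y_1-y_2|^2.$$
The map $y\mapsto y'$ thus has an inverse with Lipschitz constant $(1-l/\gamma)^{-1}$. The class therefore has area at most $(1-l/\gamma)^{1-d}\cdot2W/L\le4W/L$. ∎

Next we show that most reports from the slab $S_0$ are also made from nearby slabs. For $r\le h\le L$, put $e_h=(h/L)\Lambda W$. Note that $h/L\ge\lambda$.

**Lemma 8.** *Let $r\le h\le L$, $h_0\in\{-h,0\}$ and $X\subseteq A$. The agents of $B\cap S_{h_0+h}$ that have $\Delta\le\gamma-h$ and report in $X$ have measure at least $m_{h_0}(X)-O(e_h)$.*

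*Proof.* From the agents counted by $m_{h_0}(X)$, discard the wasteful ones and those with $\rho<h/(dL)$. The latter include all non-inner agents. By Lemma 7 and (F1), we discard measure $O(e_h)$.

The remaining agents are regular. Sliding by $l=h/n_\parallel$ raises them by exactly $h$, and
$$h\le l\le8h+16hL/\rho\le\rho/2.$$
The last step uses $h\le dL\rho\le\rho/100$ and $hL\le dL^2\rho\le10^{-4}\rho^2$. If $l<\Delta$, the image lies in $Z\cap S_{h_0+h}$, has the same report, and is within $\gamma-h$ of $A$.

By Lemma 2, the measure lost is at most $\int(dl/\Delta)\,d\mu$. This bound also covers the agents with $l\ge\Delta$, whom we discard. Inner agents of the slab with $\rho<L$ have measure at most $2dL\beta$ and satisfy $L/\rho\le dL/\lambda$. Since $(dL)^2\le\lambda$, it follows that $\int(L/\rho)\,d\mu\lesssim\beta$ over all inner agents of the slab. As $\Delta>\gamma/2$, the loss is $\lesssim(dh/\gamma)\beta\le e_h$. ∎

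The comparison with lower slabs has an exception, because those slabs may be rejected. Call a regular agent of $S_0$ *long* if $f=L$. Let $p_*\le p_0$ be the conditional probability of being long, given the report. Long agents are pooled with many others.

**Lemma 9.** *We have $p_*\le32\lambda$ almost everywhere with respect to $m$.*

*Proof.* Long agents have $n_\parallel>1/8$. For each integer $0\le j\le1/(16\lambda)$, slide those with reports in $X$ by $2jr/n_\parallel\le L$. The image lies in $B\cap S_{2jr}$, keeps its reports, and keeps at least half its measure. These slabs are disjoint up to null sets. Hence $m(X)\ge\frac1{32\lambda}\int_Xp_*\,dm$ for every $X$. ∎

**Lemma 10.** *For $r\le h\le L$ and $X\subseteq A$, we have $\int_X(p_0-p_*)\,dm\le m_{-h}(X)+O(e_h)$.*

*Proof.* Let $G=\{z\in B\cap S_0:\Delta\le\gamma-h\}$. Translating its inner points down by $h$ gives accepted agents of $B\cap S_{-h}$. So $\mu(G)\le m_{-h}(A)+2\lambda\beta$. By Lemma 8, the part of $G$ that reports outside $X$ has measure at least $m_{-h}(A\setminus X)-O(e_h)$. Subtracting, the part that reports in $X$ has measure at most $m_{-h}(X)+O(e_h)$.

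Non-inner and wasteful agents contribute $O(e_h)$. It remains to bound the set $T$ of regular agents of $S_0$ with $f<L$ and $\gamma-h<\Delta\le\gamma$.

For $z\in T$, the condition $f<L$ gives $\rho<2L$ and $|y+Ln_\perp|\ge|y|+\rho/2$. Squaring, and using $L^2\le|y|\rho/2$, we get $n\cdot\omega\ge\rho/(4L)$. Hence, for $0\le\xi\le\rho$,
$$\Delta(z+\xi\omega)^2\le|\pi(z)-z-\xi\omega|^2\le\gamma^2-\frac{\gamma\xi\rho}{4L}+\xi\rho\le\gamma^2-\frac{\gamma\xi\rho_0}{8L}.$$
If $z+\xi\omega$ also lies in $T$, the left side exceeds $\gamma^2-2\gamma h$, and so $\xi\le16hL/\rho_0$. Thus $T$ meets each ray in (F1) in length at most $16hL/\rho_0$. Therefore
$$\mu(T)\le32\beta\,\frac hL\cdot\frac{(dL)^2}\lambda\le e_h.\qquad∎$$

*Proof of Proposition 6.* Let $p=p_0-p_*$. Lemmas 8 and 10 give $\int_Xp\,dm\le m_{\pm h}(X)+O(e_h)$ for both signs. Average over $h=2r,4r,\dots,2kr$, where $k\le1/(2\lambda)$, and take $X=\{p>p_\pm/k\}$. This yields
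$$\int(p-p_\pm/k)_+\,dm\lesssim k\lambda\Lambda W.\tag{5}$$

Let $k_*$ be the largest power of two that is at most $1/(2\lambda)$. For all $p,b\ge0$,
$$\frac{p^2}{p+b}\le\frac{2p}{k_*}+\sum_{k=1,2,4,\dots,k_*}\frac8k\Big(p-\frac bk\Big)_+.$$
Indeed, the first term suffices if $b\ge k_*p/2$. Otherwise, take the least $k$ in the sum with $b<kp/2$. Its term is at least $4p/k$, which bounds the left side.

By (5) and $\int p\,dm\le2\beta$, we conclude that $\int p^2/(p+p_\pm)\,dm\lesssim\lambda\Lambda^2W$. The function $p\mapsto p^2/(p+b)$ is $1$-Lipschitz, so replacing $p$ by $p_0$ adds at most $p_*\le32\lambda$ pointwise. Multiplying by $q$ and integrating completes the proof. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 4 with $\delta=(\varepsilon/d)^2$, using the cheapest permitted probe. The algorithm runs for $O(dH/\varepsilon^2)$ rounds, so failures add only $O(H)$ to the expected cost.

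For the lower bound, consider a learner of cost at most $K$. We may assume $1\le K\le d/\varepsilon$. By a volume argument, there is a set $\mathcal U$ of at least $e^{4d}$ unit vectors within angle $O(\varepsilon)$ of $w$, with pairwise angles above $20\pi\varepsilon$. Draw $u$ uniformly from $\mathcal U$.

*The first $N=\lceil K/\varepsilon\rceil$ rounds identify $u$.* If the learner has stopped, choose the member of $\mathcal U$ closest to its output. Otherwise, choose the member against which the $N$ published rules have the least total error probability. By Markov's inequality, their total error against $u$ is at most $10K\le10N\varepsilon$, except with probability $0.1$. In that case every other member has a larger total. The choice is therefore correct with probability at least $0.8$.

*Only labels in $S_0$ matter.* Take $r=C\varepsilon\sqrt{\ln(d/\varepsilon)/d}$, and replace each label outside $S_0$ by $\operatorname{sign}s$. By (F3), this changes a given label with probability at most $1/(10N^2)$. So the original and modified $N$-round processes can be coupled to agree except with probability $1/(10N)$. In the modified process, we identify $u$ with probability at least $0.7$ and make at most $K+1$ queries in expectation. By (F4), the values of $W$ for the published rules satisfy
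$$\mathbb E\sum_{i\le N}W_i\lesssim K+N\beta\lesssim K\sqrt{\ln(d/\varepsilon)}.$$

*Each label carries at most $J$ information.* Define a reference process that answers a query with $-1$ with probability $p_-+p_0/2$. It does not depend on $u$. In the modified process this probability lies in $[p_-,\,p_-+p_0]$. Bounding relative entropy by the $\chi^2$ divergence, one answer contributes at most
$$\frac{p_0^2}4\Big(\frac1{p_-+p_0/2}+\frac1{p_++p_0/2}\Big)\le J.$$
Given the history, rules and reports have the same law in both processes. Fano's inequality, the chain rule and Proposition 6 now give
$$d\lesssim\lambda\Lambda^2K\sqrt{\ln(d/\varepsilon)},\qquad\text{where }\lambda=\max\{100\,dr/\gamma,\ (100\,dr)^{2/3}\},$$
provided $\lambda\le1/100$. Using fair coins as the reference answers gives $K\gtrsim d$, which also covers the case $\lambda>1/100$. Thus $K=\tilde\Omega(d+d/\lambda)$, which is the first lower bound.

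For halfspace rules, Lemma 11 in Appendix A replaces Proposition 6. It permits $\lambda=\max\{100\,r/\gamma,\ (100\sqrt d\,r)^{2/3}\}$, and the same argument gives the second lower bound. ∎

## 5 Discussion

**Inside vs. On the Surface.** On the sphere, the data have one fewer degree of freedom than the reports, which is what permits the inversion noted in [BB25]. In the ball, Theorem 1 shows that exact inversion is impossible for every rule. However, the unavoidable error is only about a $1/d$ fraction of the distance moved.

**Unknown Costs.** Any agent whose cost increases with Euclidean distance, and who can afford to move $t+\eta$, selects the same point on the same stud. The decoding rule therefore also works when budgets are private and differ between agents. Our learning algorithm does use a common, known $\gamma$.

**Exact Best Responses.** Like the standard model, ours assumes that agents minimize cost exactly. As the studs shrink, so does the gain from choosing the best landing point. We do not know the optimal signal when agents respond only approximately.

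**Noise and Very Short Moves.** Theorem 3 concerns the realizable case, and we prove noise tolerance only for the studded probe. The optimal cost as a function of the noise rate remains open. So does the optimal cost for arbitrary rules when $\gamma<1/d$.

## A Missing Proofs for Halfspace Rules

**Upper bounds.** We use the notation of Sections 4.1 and 4.2. Both flat probes publish $\{x_\parallel\ge\gamma\}$, so (P3) and (P4) are immediate.

The *flat probe* has $\lambda=1$ and queries accepted agents with $x_\parallel\le\max\{\gamma,r\}$. Property (P1) holds by construction, and (P2) follows from (F4). By (F1), the query probability is at most $\theta+\gamma\sqrt d$.

The *flat probe with edge queries* has $\lambda=\theta^{2/3}$ and queries accepted agents with $\rho\le\lambda/d$. Depth is visible in the report, and (P1) holds. Queried agents have $0\le s\le\sqrt{2\lambda/d}$, so the query probability is $\lesssim\lambda^{3/2}=\theta$. The negative ones among them have $0\le s\le2\theta|v\cdot\omega|$. Conditioning on $\omega$ and applying (F1) and (F3) gives (P2).

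**Lower bound.** We use the notation of Section 4.3.

**Lemma 11.** *If $100L\le\gamma$ and $100\sqrt d\,L\le\sqrt\lambda$, then every halfspace rule satisfies $\int qJ\,dm\lesssim\lambda(W+\int q\,dm)$.*

*Proof.* Since $J\le2p_0$, it suffices to bound $\int qp_0\,dm$. Write the rule as $\{n\cdot x\ge b+\gamma\}$ with $|n|=1$. It accepts the agents with $n\cdot z\ge b$.

If $|b|>L$, then by (F2) the acceptance probability differs from $1/2$ by $\gtrsim\sqrt d\,L=\beta/\lambda$. If $|b|\le L$ and $n_\parallel<1/2$, then $W\ge1/3-\sqrt d\,L\ge\beta/\lambda$. In both cases $\int p_0\,dm\le2\beta\lesssim\lambda W$.

Now suppose $|b|\le L$ and $n_\parallel\ge1/2$, and note that $L^2\le10^{-4}\rho_0$. Split the accepted agents of $S_0$ into three groups.

- Those with $\rho<\rho_0$ have measure at most $2\lambda\beta$.
- For those with $\rho\ge\rho_0$ and $n\cdot z\ge b+L$, the segment from $z$ to $z-Lw$ lies in $B$ and is accepted. So $y$ is costly in the sense of Lemma 7, and this group has measure at most $4\lambda W$.
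- For the rest, and $0\le\xi\le L$, we have $|z+\xi n|^2\le1-\rho_0+6L^2\le1$, and $z+\xi n$ has the same report as $z$. The translates of this group by $4jr\,n$, for $0\le j\le1/(4\lambda)$, are disjoint up to null sets. So its conditional probability given the report is at most $4\lambda$.

Adding the three contributions proves the lemma. ∎

## B Initialization Step

Publish a halfspace containing $B$, so that every agent is accepted without moving. Query $\lceil CdH\rceil$ agents, and let $w$ be the normalized average of $Yz$.

By symmetry, $\mathbb E[Yz]=\alpha u$, where $\alpha=\mathbb E|u\cdot z|\gtrsim1/\sqrt d$. Label noise as in Theorem 4 changes this mean by $O(\nu\sqrt{\ln(1/\nu)/d})\le\alpha/8$. By (3), the sample average is within $\alpha/8$ of its mean, except with probability $e^{-10H}$. The angle between $w$ and $u$ is then less than $1$. This step uses $O(dH)$ queries and mistakes.
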